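# Polynomial Hinge Representation: How Many Morphological Neurons Does a Piecewise Linear Function Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two morphological blocks are universal because they compute sums of hinge functions, and every continuous piecewise linear function is such a sum. The known bounds on the size of that sum, however, are exponential in the dimension or in the number of pieces. We remove this exponential cost. A continuous function with $q$ convex linear pieces, in any dimension, is exactly a sum of $2(q-1)$ hinge functions of order at most $q^2/4$, given by an explicit formula. Hence two morphological blocks of polynomial size compute it, and so does a single maxout layer. At polynomial order the number of hinges is optimal up to a logarithmic factor. Both classical forms, a difference of two maxima and a sum of maxima of $d+1$ terms, can need exponential size. The method also applies to functions with exponentially many pieces: any continuous function computed by a threshold-gated network of depth $D$ is computed by $D+3$ morphological blocks with quadratically many neurons. All results concern exact representation with arbitrary real parameters unless stated otherwise.

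## 1 Introduction

A morphological neuron replaces the weighted sum of an ordinary neuron by a dilation or an erosion. Mondal, Santra, Mukherjee and Chanda [1] called a layer of such neurons, followed by a linear layer, a *morphological block*. They proved that two blocks reproduce any sum of hinge functions on a compact set, and deduced universal approximation. By the theorem of Wang and Sun [2], two blocks therefore compute every continuous piecewise linear (CPWL) function on such a set.

This shows that the architecture is general, but it does not show that it is efficient. The network is as large as the hinge sum it simulates, and the known constructions of that sum are exponential. Polynomial size has been available through the max–min representation, which nests two layers of maxima and minima. We show that this nesting is unnecessary.

The idea is to recover $f(x)$ from the slopes met on the segment from $x$ to a fixed generic point. With the right parametrization, the time at which the segment crosses a hyperplane is an affine function of $x$. The time spent in a convex piece is then the difference of two dilation neurons.

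The paper makes the following contributions.

1. Every CPWL function with $q\ge2$ convex pieces is a sum of $2(q-1)$ hinge functions of order at most $q^2/4$. Neither bound depends on the dimension (Theorem 1).
2. Up to squaring, the smallest hinge sum for a function has the same size as its smallest description by discontinuous polyhedral gates (Corollary 1).
3. The maximum function is complete for the depth and the size of ReLU networks simultaneously (Corollary 2).
4. Morphological networks simulate threshold-gated networks with continuous output, at the cost of three more layers. This characterizes the stack filters computable by a constant number of polynomial-size blocks with short integer parameters (Theorem 2, Corollary 3).
5. Three lower bounds show that the number of hinges cannot be much smaller, that their order must be allowed to exceed the dimension, and that convex pieces cannot be replaced by distinct affine functions (Theorem 3).

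Section 2 reviews earlier work. Section 3 gives the representations and Section 4 the lower bounds. Section 5 concludes. Deferred proofs appear in full in the supplementary material.

## 2 Related works

Breiman [3] introduced sums of hinges for regression and approximation. Wang and Sun [2] showed that maxima of $d+1$ affine functions span all CPWL functions on $\mathbb R^d$. For a function with $p$ affine pieces, Hertrich, Basu, Di Summa and Skutella [4] bounded the number of summands by $p^{O(d^2)}$.

Goodfellow et al. [5] based the universality of maxout networks on a different form, the difference of two convex maxima. This form can be achieved with $p^{O(d)}$ terms [4], and its size is studied by Brandenburg, Grillo and Hertrich [6]. Fotopoulos and Maragos [7] bound the size of their morphological networks in terms of it. We know of no earlier bound on the size of a hinge sum that is polynomial in both the number of pieces and the dimension.

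With two nested layers, polynomial size follows from the max–min representation of Tarela and Martínez [8] and Ovchinnikov [9]. Chen, Garudadri and Rao [10] used it to obtain ReLU networks with $O(q^2)$ neurons and about $2\log_2q$ layers. Khalife, Cheng and Basu [11] represent piecewise linear functions by discontinuous threshold units that gate affine functions.

Brunck, Hertrich, Rueß, Stade and Yehudayoff [12] recently proved that two hidden ReLU layers compute every CPWL function. Zimmermann [13] gave such a network of size $2^{O(n\log n)}$ for the maximum of $n$ numbers, and Safran [14] proved a quadratic lower bound. The passage from the maximum to general functions in [12] goes through the Wang–Sun theorem.

Our proofs borrow several ideas. Integration along a line is related to the threshold decomposition of stack filters [15]. Sorting facets by a generic direction is familiar from polytope volume formulas [16]. The formula for the sum of the largest coordinates appears in Ogryczak and Tamir [17]. The lower bounds use localization at faces, as in [13], and a restriction argument of a standard kind in circuit complexity. Theorem 3(ii) builds on the known fact that a maximum is not a combination of maxima with fewer terms [4].

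## 3 Morphological Neurons and Hinge Functions

Throughout, $\Omega\subseteq\mathbb R^d$ is a convex set with nonempty interior, possibly all of $\mathbb R^d$. We write $z_+=\max\{z,0\}$.

### 3.1 Neurons, blocks and pieces

For $x\in\mathbb R^n$ and a structuring element $s$ with limiter $s_{n+1}$, the dilation and erosion neurons of [1] are
$$x\oplus s=\max\{x_1+s_1,\dots,x_n+s_n,\ s_{n+1}\},$$
$$x\ominus s=\min\{x_1-s_1,\dots,x_n-s_n,\ -s_{n+1}\}.$$
A morphological block is a layer of these neurons followed by a linear layer. The size of a network counts the neurons in both kinds of layer.

We allow some, but not all, entries of $s$ to be $-\infty$. A neuron can then take the maximum or minimum of selected inputs, copy an input, or output a constant. On a compact domain all intermediate values are bounded, so each $-\infty$ can be replaced by a sufficiently negative real number, as in [1].

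**Definition 1 (Hinge sum).** A *hinge function of order $r$* is $\pm\max\{a_0,\dots,a_r\}$, where the *terms* $a_j$ are affine functions. A *hinge sum* is a finite sum of hinge functions. Its *size* is its total number of terms.

**Definition 2 (Convex pieces).** A continuous $f:\Omega\to\mathbb R$ has *$q$ convex pieces* if $\Omega$ is a union of convex sets $C_1,\dots,C_q$ with nonempty, pairwise disjoint interiors, and $f$ equals an affine function $\ell_i$ on each $C_i$.

The pieces need not meet face to face. Polyhedral complexes, finite element meshes and the leaves of linear decision trees are all covered.

### 3.2 Recovering a function along a segment

Let $\mathcal H$ be a finite set of affine functions, none identically zero. Call a point *generic* if no $h\in\mathcal H$ vanishes there. Fix a generic point $o\in\Omega$, and define the *crossing time* of $h$ by
$$t_h(x)=-\frac{h(x)}{h(o)}.$$
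This is an affine function of $x$. If $s$ is not a crossing time, let $\sigma_x(s)$ be the vector of signs of the numbers $h(x)+s\,h(o)$, $h\in\mathcal H$.

**Lemma 1.** *Let $f:\Omega\to\mathbb R$ be continuous. Suppose that for each sign vector $\sigma$ there is an affine function $\ell_\sigma$ that equals $f$ at all generic points of $\Omega$ where $\mathcal H$ has signs $\sigma$. Let $\ell_o$ be the function belonging to the signs at $o$. Then for every $x\in\Omega$,*
$$f(x)=\ell_o(x)+\int_0^\infty\Big(f(o)-\ell_{\sigma_x(s)}(o)\Big)\,ds.\tag{1}$$
*The integrand vanishes beyond the largest crossing time.*

*Proof.* For $s\ge0$, the point $y(s)=(x+so)/(1+s)$ lies in $\Omega$. Every affine function $a$ satisfies
$$(1+s)\,a(y(s))=a(x)+s\,a(o).$$
So, away from the finitely many crossing times, $y(s)$ is generic and has signs $\sigma_x(s)$. The function
$$\psi(s)=(1+s)f(y(s))-\ell_o(x)-s f(o)$$
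is continuous on $[0,\infty)$. Between crossing times it is affine, with slope $\ell_{\sigma_x(s)}(o)-f(o)$. Beyond the last crossing time the signs are those at $o$, and $\ell_o(o)=f(o)$, so $\psi=0$ there. Therefore $f(x)-\ell_o(x)=\psi(0)=-\int_0^\infty\psi'(s)\,ds$. ∎

### 3.3 Polyhedral gates as hinge functions

**Definition 3 (Gated sum).** A *gated sum* for $f$ is an identity
$$f=\sum_{i=1}^k\mathbf 1_{P_i}\,\ell_i,\qquad P_i=\{x: h(x)>0\text{ for all }h\in\mathcal H_i\},$$
valid at the points of $\Omega$ that are generic for $\mathcal H=\bigcup_i\mathcal H_i$. Here the $\ell_i$ are affine, and the polyhedra $P_i$ may overlap. Its *size* is $\sum_i(|\mathcal H_i|+1)$.

Divide the crossing times of $P_i$ into entry times and exit times:
$$E_i=\{0\}\cup\{t_h: h\in\mathcal H_i,\ h(o)>0\},\qquad X_i=\{t_h: h\in\mathcal H_i,\ h(o)<0\}.$$
Note that $X_i$ is empty exactly when $o\in P_i$. Define
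$$B_i=\max_{a\in E_i}a,\qquad\text{and, if } o\notin P_i,\qquad D_i=\max_{a\in E_i,\ b\in X_i}(a-b).$$
Since $|E_i|+|X_i|\le|\mathcal H_i|+1$, the hinge function $D_i$ has at most $(|\mathcal H_i|+1)^2/4$ terms.

**Proposition 1.** *If a continuous function $f$ has the gated sum above, then everywhere on $\Omega$,*
$$f=\sum_{i:\,o\in P_i}\big(\ell_i+\ell_i(o)\,B_i\big)\;-\sum_{i:\,o\notin P_i}\ell_i(o)\big(\max\{D_i,0\}-D_i\big).\tag{2}$$

*Proof.* Fix $x\in\Omega$. The conditions $h(x)+s\,h(o)>0$ for $h\in\mathcal H_i$, together with $s>0$, define the possibly empty interval
$$I_i=\Big\{s:\ B_i(x)<s<\min_{b\in X_i}b(x)\Big\},$$
where an empty minimum is $+\infty$. Apply Lemma 1, taking $\ell_\sigma$ to be the sum of those $\ell_i$ for which $\sigma$ is positive on $\mathcal H_i$. Then $\ell_o=\sum_{i:\,o\in P_i}\ell_i$, and the integrand in (1) is
$$\sum_i\ell_i(o)\big(\mathbf 1_{P_i}(o)-\mathbf 1_{I_i}(s)\big).$$
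If $o\in P_i$, then $I_i=(B_i(x),\infty)$, and the bracket integrates to $B_i(x)$. Otherwise it integrates to $-|I_i|$, where
$$|I_i|=\Big(\min_{b\in X_i}b(x)-\max_{a\in E_i}a(x)\Big)_+=\big(-D_i(x)\big)_+=\max\{D_i(x),0\}-D_i(x).$$
Summing over $i$ gives (2). ∎

The functions $\max\{D_i,0\}$ and $D_i$ are the outputs of two dilation neurons that differ only in their limiter.

As a toy example, take $f(x,y)=(\min\{x,y\})_+$. It has the gated sum $x\,\mathbf 1[0<x<y]+y\,\mathbf 1[0<y<x]$. Choose $o=(-1,-2)$. The first gate has entry time $0$ and exit times $x$ and $y-x$. The second has entry times $0$ and $y-x$, and exit time $y/2$. Formula (2) becomes
$$(\min\{x,y\})_+=(\min\{x,\ y-x\})_++(\min\{y,\ 2x-y\})_+.$$

### 3.4 Two Morphological Blocks: An exact representation of polynomial size

**Theorem 1 (Polynomial hinge representation).** *Let $f:\Omega\to\mathbb R$ be continuous with $q\ge2$ convex pieces. Then $f$ is a sum of $2(q-1)$ hinge functions, each of order at most $q^2/4$.*

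*Moreover, $f$ is computed exactly by two morphological blocks that use only dilation neurons. The two dilation layers have $d+1$ and $2q-1$ neurons, and the linear layer between them has at most $q^3/4$ neurons.*

*Proof.* For $i\ne j$, the convex sets $C_i$ and $C_j$ have disjoint nonempty interiors. Hence there are nonconstant affine functions $h_{ij}=-h_{ji}$ with $h_{ij}\ge0$ on $C_i$. Put
$$P_i=\{h_{ij}>0\text{ for all }j\ne i\}.$$
A generic point of $C_i$ lies in $P_i$ and in no other $P_j$. Choose a generic $o\in\Omega$, and number the pieces so that $o\in C_1$. Then
$$f=\ell_1+\sum_{i=2}^q\mathbf 1_{P_i}(\ell_i-\ell_1)$$
is a gated sum whose first gate has no inequalities. Proposition 1 gives
$$f=\ell_1+\sum_{i=2}^q\big(\ell_1(o)-\ell_i(o)\big)\big(\max\{D_i,0\}-D_i\big).\tag{3}$$
Each $P_i$ has at most $q-1$ inequalities, so each $D_i$ has at most $q^2/4$ terms. Multiplying a hinge function by a scalar, or adding an affine function to it, gives a hinge function of the same order. This proves the first claim.

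For the network, the first dilation layer outputs $x_1,\dots,x_d$ and the constant $1$. The first linear layer outputs $\ell_1$ and the terms of all the $D_i$. This takes at most $1+(q-1)q^2/4\le q^3/4$ neurons. The second dilation layer outputs $\ell_1$, each $D_i$ and each $\max\{D_i,0\}$. The last linear layer forms (3). ∎

The functions $D_i$ depend only on the partition and on $o$, so they can be shared by all continuous piecewise linear functions on that partition. If each piece is cut out of $\Omega$ by at most $m$ inequalities, we may use those inequalities instead, and the order drops to $(m+1)^2/4$.

Proposition 1 has a converse, which determines the size of hinge sums up to a polynomial.

**Corollary 1.** *Let $H(f)$ and $G(f)$ be the smallest sizes of a hinge sum and of a gated sum for a CPWL function $f$ on $\Omega$. Then*
$$\sqrt{G(f)}\le H(f)\le(G(f)+1)^2.$$

*Proof.* A hinge function with $r$ distinct terms is a gated sum of size at most $r^2$: gate each term by the $r-1$ inequalities saying that it is the largest. Hence $G\le H^2$. In (2), a gate with $m$ inequalities costs at most $(m+1)^2/2+1$ terms, and the affine part costs one more. Hence $H\le G^2/2+G+1$. ∎

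The Wang–Sun reduction to the maximum preserves depth but can increase size exponentially. The max–min reduction preserves polynomial size but doubles the depth. Theorem 1 preserves both.

**Corollary 2.** *Suppose the maximum of $n$ numbers is computed by a ReLU network with $L$ hidden layers and $s(n)$ hidden neurons, for every $n$. Then every continuous function with $q\ge2$ convex pieces, in any dimension, is computed with $L$ hidden layers and at most $2(q-1)\,s(\lfloor q^2/4\rfloor+1)$ hidden neurons.*

*Proof.* Run one copy of the network for each hinge in Theorem 1, repeating terms if there are too few. Absorb the terms into the first affine map and the signs into the last. ∎

The maximum of $n$ numbers has $n$ convex pieces. So, at each fixed depth, ReLU networks of size polynomial in the number of convex pieces exist for all CPWL functions if and only if they exist for the maximum.

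### 3.5 Deeper networks: Simulating threshold gates

Many functions with exponentially many pieces have short descriptions in terms of discontinuous units. We use the shortcut threshold networks of [11].

A *threshold-gated network of depth $D$* has $D$ layers of bits. The first layer consists of bits $\mathbf 1[h_l(x)>0]$, where the $h_l$ are affine and not identically zero. Each later bit has the form $\mathbf 1[\langle w,b\rangle>\theta]$, where $b$ is the preceding layer. The output is $\sum_j b_j(x)\,\ell_j(x)$, where the $b_j$ are the bits of the last layer and the $\ell_j$ are affine.

**Theorem 2.** *Suppose a continuous $f:\Omega\to\mathbb R$ agrees, at all generic points, with a threshold-gated network of depth $D$ with $S$ bits. Then $f$ is computed exactly on $\Omega$ by $D+3$ morphological blocks with $O(d+S^2)$ neurons.*

See Section A of the supplementary material for the proof.

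The same construction settles which stack filters have small networks of constant depth. For a monotone Boolean function $\beta$ with $\beta(0)=0$, the *stack filter* [15] on $[0,1]^d$ is
$$f_\beta(x)=\int_0^1\beta\big(\mathbf 1[x_1>s],\dots,\mathbf 1[x_d>s]\big)\,ds.$$
Flat dilations, erosions, openings, closings and medians all have this form. Recall that $\mathsf{TC}^0$ is the class of Boolean function families with threshold circuits of constant depth, polynomial size and polynomially bounded integer weights. No uniformity is assumed.

**Corollary 3.** *A family of stack filters $f_\beta$ is computed by a constant number of morphological blocks of polynomial size, with integer parameters of polynomial bit length, if and only if the family $\beta$ belongs to $\mathsf{TC}^0$.*

This is also proved in Section A.

## 4 Optimality of the Representation

Theorem 1 uses linearly many hinges, lets their order exceed the dimension, and counts convex pieces. Each of these features is needed. In the following theorem the domain is the cube $[-1,1]^d$, and the coefficients of the hinge sums are unrestricted.

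**Theorem 3.**

1. *For every $n\ge1$ there is a continuous function with $q=4n+2$ convex pieces, in dimension $n+2$, with the following property. If it is a sum of $k$ hinge functions of order at most $r$, then*
$$k\log_2(r+1)\ge\frac{q-2}{4}.$$
*If it is a difference $g-h$ of two maxima of affine functions, then $g$ has at least $2^{(q-2)/4}$ terms.*

2. *For $d\ge2$, the function $\|x\|_\infty$ has $2d$ convex pieces. Every representation of it as a sum of hinge functions of order at most $d$ has at least $2^d/(d+1)$ summands.*

3. *The median of $d=2k+1$ numbers involves only $d$ distinct affine functions, and it is computed by two morphological blocks of size $O(d^2)$. Every hinge sum for it has size at least $2^k$.*

We refer to these as parts (i)–(iii). They are proved in Sections B and C.

By (i), a representation of polynomial order needs $\Omega(q/\log q)$ hinges, against the $2(q-1)$ of Theorem 1. Parts (i) and (ii) show that neither classical form could have given a polynomial bound. Part (iii) also shows that two blocks can be exponentially smaller than any hinge sum for the same function.

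## 5 Conclusion

Two morphological blocks represent every CPWL function at a cost polynomial in its number of convex pieces. The same is true of sums of hinge functions and of a single maxout layer. With a constant number of further layers, morphological networks reproduce any continuous function that threshold gating can compute.

Two questions remain open. First, we have not decided whether the maximum has ReLU networks of constant depth and polynomial size. By Corollary 2, the answer at each depth decides the same question for all CPWL functions. Second, the pieces in Theorem 3(i) do not meet face to face. That example therefore does not settle the question in [6] about differences of convex functions when pieces are counted as cells of a polyhedral complex.

---

# Supplementary Material

## A Proof of Theorem 2: Simulating threshold gates

We first record a way to sort with morphological neurons.

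**Lemma 2.** *Two morphological blocks with $O(N^2)$ neurons sort $N$ real numbers.*

*Proof.* Let $v_1\ge\dots\ge v_N$ be the sorted values of $u_1,\dots,u_N$. Put $T_0=0$ and $T_r=v_1+\dots+v_r$. For every real $t$,
$$rt+\sum_{l=1}^N(u_l-t)_+\ \ge\ rt+\sum_{l=1}^r(v_l-t)=T_r,$$
with equality at $t=v_r$. Hence, as in [17],
$$T_r=\min_{1\le i\le N}\Big(r\,u_i+\sum_{l=1}^N\big(\max\{u_l,u_i\}-u_i\big)\Big).\tag{4}$$
The first block computes all $\max\{u_l,u_i\}$, including $l=i$, and forms the $N^2$ expressions inside the minima. The second takes the minima by erosion and outputs $v_r=T_r-T_{r-1}$. ∎

*Proof of Theorem 2.* Let $h_1,\dots,h_N$ be the affine functions of the first layer. Fix a generic $o\in\Omega$, and write $t_l=t_{h_l}$. The signs of the $h_l$ determine all the bits, so Lemma 1 applies with $\ell_\sigma=\sum_jb_j(\sigma)\ell_j$. We compute the integral in (1) one interval at a time.

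*Block 1* outputs the affine functions $t_1(x),\dots,t_N(x)$ and $\ell_o(x)$. From here on, values needed later are copied forward.

*Blocks 2 and 3* sort the numbers $u_l=(t_l)_+$ by Lemma 2. Taking positive parts costs no extra block, because $\max\{u_l,u_i\}=\max\{t_l,t_i,0\}$ is a single dilation with limiter $0$. Call the sorted values $v_1\ge\dots\ge v_N$, and put
$$v_{N+1}=0,\qquad J_r=(v_{r+1},v_r),\qquad g_r=v_r-v_{r+1}\qquad(1\le r\le N).$$
No crossing time lies in $J_r$. So each bit $b$ of the threshold network, evaluated on $\sigma_x(s)$, has a constant value $b^{(r)}$ for $s\in J_r$. We compute the *scaled bits* $g_rb^{(r)}$, which are defined to be $0$ when $J_r$ is empty.

*Block 4* computes
$$z_{l,r}=\max\{u_l,v_r\}-\max\{u_l,v_{r+1}\}.$$
This is the length of $J_r\cap(t_l,\infty)$. If $h_l(o)>0$, the $l$-th bit is $\mathbf 1[s>t_l]$, and its scaled value is $z_{l,r}$. If $h_l(o)<0$, the bit is $\mathbf 1[s<t_l]$, and its scaled value is $g_r-z_{l,r}$.

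*Blocks 5 to $D+3$* each simulate one further layer. Consider a gate $\mathbf 1[\langle w,b\rangle>\theta]$. There are finitely many Boolean vectors $b$, so we can choose $\eta>0$ such that $\langle w,b\rangle-\theta$ never lies in $(0,\eta)$. Then for all $g\ge0$,
$$g\,\mathbf 1[\langle w,b\rangle>\theta]=\frac{\big(\langle w,gb\rangle-\theta g\big)_+-\big(\langle w,gb\rangle-(\theta+\eta)g\big)_+}{\eta}.\tag{5}$$
The two arguments on the right are linear in $g$ and in the scaled input bits, so the preceding linear layer can form them. Each gate therefore costs two dilation neurons for each $r$.

The integrand in (1) vanishes for $s>v_1$. Hence
$$f(x)=\ell_o(x)+\sum_{r=1}^N\Big(f(o)\,g_r-\sum_j\ell_j(o)\,g_rb_j^{(r)}\Big),$$
which the last linear layer outputs.

Block 1 has $O(d+N)$ neurons, blocks 2 to 4 have $O(N^2)$, and simulating the gates adds $O(NS)$. Since $N\le S$, the total is $O(d+S^2)$. ∎

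*Proof of Corollary 3.* Suppose $\beta\in\mathsf{TC}^0$, and take a layered circuit with integer weights and thresholds. Run the construction above from the sorting step, with $u_l=x_l$. The scaled value of the input bit $\mathbf 1[x_l>s]$ on $J_r$ is $g_r-z_{l,r}$, and (5) holds with $\eta=1$. Since $\beta(0)=0$, the sum over $r$ of the scaled output bits is $f_\beta(x)$. All finite parameters are polynomially bounded integers. All intermediate values are polynomially bounded on $[0,1]^d$, so the entries $-\infty$ can also be replaced by such integers.

Conversely, $f_\beta=\beta$ on $\{0,1\}^d$. On these inputs, a network with a constant number of blocks and integer parameters of polynomial length handles only integers of polynomial length. Iterated addition, multiplication and comparison of such integers have threshold circuits of constant depth and polynomial size [18]. A maximum or minimum can be selected by making all pairwise comparisons. So each block can be evaluated in $\mathsf{TC}^0$, and so can their composition. ∎

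## B Proof of Theorem 3(i): The number of hinges

Use coordinates $(a,b,y_1,\dots,y_n)$. Put $p_i=b-(i-1)a$ and $p_i'=ia-b$, and define
$$f=\sum_{i=1}^n\big(\min\{p_i,\ p_i',\ y_i\}\big)_+.$$

The wedges $W_i=\{p_i\ge0,\ p_i'\ge0\}$ have disjoint interiors, and their union is $\{0\le b\le na\}$. On $W_i$ only the $i$-th summand can be nonzero. So $W_i$ splits into four convex pieces: one where $y_i\le0$, and three where $y_i\ge0$, according to which term is smallest. The remainder consists of the convex sets $\{b\le0\}$ and $\{b\ge0,\ b\ge na\}$, on which $f=0$. This gives $4n+2$ pieces.

Suppose $f=g-h$ on the cube, with $g$ and $h$ maxima of affine functions. For $\eta>0$ write
$$\Delta_\eta g(a,b,y)=\frac{g(a,b,y+\eta e_i)+g(a,b,y-\eta e_i)-2g(a,b,y)}{\eta}.$$
For a convex function this quantity is nonnegative and nondecreasing in $\eta$.

Fix $i$, a point $y\in(-1,1)^n$ with $y_i=0$, and $\eta\in(0,1)$. For small $\delta\in(0,\eta)$, let $(a,b)=(2\delta,(2i-1)\delta)$. There $p_i=p_i'=\delta$, and all other summands of $f$ vanish. Hence $\Delta_\delta f(a,b,y)=1$, and
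$$\Delta_\eta g(a,b,y)\ \ge\ \Delta_\delta g(a,b,y)\ =\ 1+\Delta_\delta h(a,b,y)\ \ge\ 1.$$
Letting $\delta\to0$ gives $\Delta_\eta g(0,0,y)\ge1$ for every $\eta\in(0,1)$. Thus $g_0(y)=g(0,0,y)$ is not affine near any point of $(-1,1)^n$ that lies on a coordinate hyperplane.

In each of the $2^n$ open orthants of $(-1,1)^n$, some term of $g$ agrees with $g_0$ on a nonempty open set. The set on which a given term attains the maximum is convex. If one term served two orthants, this set would have an interior point on a coordinate hyperplane, which we have just excluded. So $g$ has at least $2^n$ terms.

Finally, suppose $f$ is a sum of $k$ hinge functions of order at most $r$. Let $g$ be the sum of those with a plus sign, and let $-h$ be the sum of the others. Expanding the sum writes $g$ as a maximum of at most $(r+1)^k$ affine functions. Hence $(r+1)^k\ge2^n$, where $n=(q-2)/4$. ∎

## C Proof of Theorem 3(ii) and (iii): The order of hinges and the median

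Both target functions are positively homogeneous. Given a hinge sum for either one on the cube, take one-sided directional derivatives at the origin. This keeps only the terms that are maximal at the origin, and removes their constants. We obtain a representation
$$F(x)=\sum_\alpha c_\alpha\max_{p\in V_\alpha}\langle p,x\rangle,\qquad c_\alpha\in\{-1,1\},\tag{6}$$
of the same target on all of $\mathbb R^d$. Here the $V_\alpha\subset\mathbb R^d$ are finite, and neither the number of hinges nor their orders have increased.

For $\varepsilon\in\{-1,1\}^{d-1}$ and $\delta>0$, put
$$x(\varepsilon)=(\varepsilon_1\delta,\ \varepsilon_2\delta^2,\ \dots,\ \varepsilon_{d-1}\delta^{d-1},\ \delta^d).$$
A *subcube* is a subset of $\{-1,1\}^{d-1}$ obtained by fixing some coordinates.

**Lemma 3.** *Let $F$ have the form (6), and let $\delta$ be sufficiently small. Then $F$ is differentiable at every $x(\varepsilon)$. The function $\varepsilon\mapsto\partial_dF(x(\varepsilon))$ is a linear combination of at most $\sum_\alpha|V_\alpha|$ indicators of subcubes. Each of these subcubes fixes at most $\max_\alpha\dim V_\alpha$ coordinates, where $\dim$ denotes affine dimension.*

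*Proof.* Consider one set $V=V_\alpha$, and put $\varepsilon_d=1$. For small $\delta$ and distinct $p,p'\in V$, the sign of $\langle p-p',x(\varepsilon)\rangle$ is that of $\varepsilon_j(p_j-p_j')$, where $j$ is the first coordinate in which they differ. So the maximizer is unique, and it is the gradient of the maximum at $x(\varepsilon)$.

The following decision tree finds it. Start with all of $V$ as candidates, and consider $j=1,\dots,d-1$ in turn. If all candidates have the same $j$-th coordinate, do nothing. Otherwise query $\varepsilon_j$, and keep the candidates that maximize $\varepsilon_jp_j$. At the end, take the candidate with the largest $p_d$.

The two answers to a query leave disjoint nonempty sets of candidates, so the tree has at most $|V|$ leaves. Each query lowers the affine dimension of the candidate set, so the depth is at most $\dim V$. Each leaf is a subcube on which the maximizer is constant. Summing over $\alpha$ proves the lemma. ∎

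*Proof of (ii).* The $2d$ pieces are the sets on which $\|x\|_\infty=\pm x_j$. Suppose (6) represents $\|x\|_\infty$, with $|V_\alpha|\le d+1$ for all $\alpha$.

Fix $\sigma\in\{-1,1\}^d$, and let $V_\alpha(\sigma)$ be the set of maximizers of $\langle p,\sigma\rangle$ in $V_\alpha$. Directional derivatives at $\sigma$ give
$$\max_j\sigma_jz_j=\sum_\alpha c_\alpha\max_{p\in V_\alpha(\sigma)}\langle p,z\rangle.$$
After reflecting coordinates, the left side is $\max_jz_j$. Its $d$-th partial derivative at $x(\varepsilon)$ is the indicator of the single point $\varepsilon=(-1,\dots,-1)$.

The functional $\varphi\mapsto\sum_\varepsilon\varepsilon_1\cdots\varepsilon_{d-1}\,\varphi(\varepsilon)$ is nonzero on this indicator. It vanishes on the indicator of every subcube with a free coordinate. By Lemma 3, some $V_\alpha(\sigma)$ therefore has dimension $d-1$.

A given $V_\alpha$ can have this property for at most $d+1$ vectors $\sigma$. If it spans a $d$-simplex, then $\sigma$ must be an outer normal of one of its $d+1$ facets. If it has dimension $d-1$, then $\sigma$ must point in one of its two normal directions. Lower dimension is impossible. All $2^d$ vectors $\sigma$ must be served, so there are at least $2^d/(d+1)$ hinges. ∎

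*Proof of (iii).* The network of two blocks is given by Lemma 2. For the lower bound, suppose (6) represents the median of $d=2k+1$ numbers.

For $\delta<1$, the coordinates of $x(\varepsilon)$ are distinct, and the $j$-th exceeds the last exactly when $\varepsilon_j=1$. Hence
$$\partial_dF(x(\varepsilon))=\mathbf 1[\varepsilon_1+\dots+\varepsilon_{2k}=0].$$
By Lemma 3, it suffices to show that this function is not a linear combination of fewer than $2^k$ subcube indicators.

For a function $\varphi$ on $\{-1,1\}^2$, write $A=\varphi(1,-1)$, $B=\varphi(-1,1)$ and $C=\varphi(-1,-1)$. Consider the four linear functionals
$$A,\qquad B,\qquad A-C,\qquad B-C.$$
At most two of them are nonzero on the indicator of a subcube:

- If $C=1$, exactly one of $A$ and $A-C$ is nonzero, and the same holds for $B$ and $B-C$.
- If $C=0$, then $A$ and $B$ are not both $1$, because a subcube containing $(1,-1)$ and $(-1,1)$ is the whole square.

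Split the $2k$ coordinates into $k$ pairs, and choose one of the four functionals for each pair. The tensor products give $4^k$ functionals on functions of $\varepsilon$. A subcube indicator factors over the pairs, so at most $2^k$ of these functionals are nonzero on it.

On the other hand, every one of them takes the value $1$ on $\mathbf 1[\sum_j\varepsilon_j=0]$. Indeed, at each evaluation point every pair has sum $0$ or $-2$. The total is zero only at the one point that uses no pair $(-1,-1)$, and that point has coefficient $1$.

So each of the $4^k$ functionals must be nonzero on some subcube in the combination. This requires at least $4^k/2^k=2^k$ subcubes. ∎
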